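\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Echo State Networks Trained on the Bellman Residual\\
Learn Value Functions Only by Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hart, Olding, Cox, Isupova and Dawes estimate the value function of a
non-Markovian control problem by fitting the readout of an Echo State Network
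(ESN) to the Bellman residuals along one trajectory. In a stochastic
environment this loss has the double sampling bias, which the proof of their
approximation theorem overlooks. We ask whether the theorem is true
nonetheless.

We prove that it is, for all bounded processes that forget their past faster
than any power of time, and that it is true only because the network can
overfit. Whenever the return is not predictable, the error of a fixed network
stays above a positive constant as the data accumulate, whatever the network
and the regularisation. A network that is wide enough to fit every noisy
residual, and has a long enough memory, approximates the value function
arbitrarily well. We apply the results to versions of Bee World and of a market
making problem.
\end{abstract}

\begin{keyword}
Reservoir Computing \sep Reinforcement Learning \sep Double Sampling \sep
Benign Overfitting
\end{keyword}
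\end{frontmatter}

\section{Introduction}

An Echo State Network (ESN) \cite{Jaeger} turns a time series $Z_t\in\RR^d$ into
reservoir states
\[
X_t=\sigma(\boldsymbol{A}X_{t-1}+\boldsymbol{C}Z_t+\boldsymbol{\zeta})\in\RR^n ,
\]
where $\sigma$ is the ReLU activation and the weights are drawn at random and
left untrained. Suppose that $Z$ records the experience of an agent following a
fixed policy, with rewards $r_t$ and discount factor $\gamma\in[0,1)$. Hart et
al.\ \cite{Hart} estimate the value $V_t$ of the agent's history by
$H_t=W^\top X_t$, where $W$ minimises
\begin{equation}\label{lsq}
\frac1\ell\sum_{t=0}^{\ell-1}\big(W^\top(X_t-\gamma X_{t+1})-r_t\big)^2
+\lambda\|W\|^2 .
\end{equation}
Their Theorem 3.6 asserts that the estimate is arbitrarily accurate for a
suitable network, a suitable $\ell$ and all small $\lambda$.

The proof in \cite{Hart} fixes the network, lets $\ell\to\infty$, and identifies
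the limit of the average in \eqref{lsq} with the mean squared Bellman error.
These differ by $\gamma^2$ times the mean conditional variance of $H_{t+1}$
given the past. This is the \emph{double sampling} problem of Baird
\cite{Baird}; see \cite{JiangXie} for a recent account. The standard remedies
draw a second successor state \cite{Baird}, use instrumental variables
\cite{BradtkeBarto}, or subtract an auxiliary regression \cite{Antos}. The
uncorrected loss is widely regarded as unsuitable for stochastic problems
\cite{Patterson}.

The statement of the theorem, however, leaves room that its proof does not use.
It allows the network to be much larger than the training set, and it allows the
network to remember so much that no two training histories look alike. Can such
a network escape the bias? This paper presents two results on that question.

Our first result (Theorem \ref{thm:nec}) says that the bias cannot be escaped
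without overfitting. For any features and any $\lambda$, the fitted values are
wrong by a constant amount on a constant fraction of the \emph{training} set.
Consequently every fixed network fails as $\ell\to\infty$. Under a mixing
assumption, so does every sequence of networks with $n=o(\ell/m)$ neurons, where
$m$ is the length of the memory.

Our second and main result (Theorem \ref{thm:main}) says that overfitting does
remove the bias. We keep the loss \eqref{lsq} and the random weights of
\cite{Hart} unchanged. If $\ell$ is about $m^q$ and the network is very wide,
then the mean squared error on \emph{new} histories is of order $1/q$, plus the
error of approximating $V$ by polynomials of degree $q-6$. This proves the
conclusion of \cite[Theorem 3.6]{Hart} for a class of processes that includes
all finite, irreducible, aperiodic hidden Markov models.

Informally, a network that makes all the residuals vanish reproduces the
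realised discounted returns along the trajectory. Returns are noisy but
unbiased, so it remains to show that interpolating them is harmless. The
algebraic link between residuals and returns is familiar from the Gaussian
process method of Engel et al.\ \cite{Engel}, where a suitably coloured noise
covariance is put in by hand. Overparameterised value estimation is studied in
\cite{Xiao,Che}, which identify and analyse the fixed points of linear
algorithms, and in \cite{Brellmann}, which treats least squares temporal
difference learning with random features on finite state spaces. We know of no
earlier proof that interpolation makes the loss \eqref{lsq} consistent in a
stochastic environment.

Harmless interpolation is known as benign overfitting \cite{Bartlett}. For
independent data with sample size polynomial in the dimension,
\cite{GMMM,MMM} show that the high degree part of a kernel acts as a ridge
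penalty, and we borrow this idea. For time series, \cite{Nakakita} treats linear
Gaussian models whose noise is independent of the covariates. Neither theory
applies here. Consecutive inputs share all but one of their observations, the
noise in each return is a function of later inputs, and the eigenfunctions of
the kernel are unknown. We work instead with a form of block cross-validation
\cite{Burman}. Finally, \cite{Cheng} shows that near interpolation can be
necessary for optimal risk in linear regression. In our problem, overfitting
decides whether the method is consistent at all.

Section \ref{sec:back} fixes the setting and quotes the inequalities we need.
Section \ref{sec:new} states and proves the results. Sections \ref{sec:bee} and
\ref{sec:mm} give two applications, and Section \ref{sec:end} lists what remains
open.

\section{Background}\label{sec:back}

Throughout, $(Z_t)_{t\in\mathbb Z}$ is a bounded, non-constant, stationary
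ergodic process with law $\mu$, and $r_t=\mathcal R(Z_t,Z_{t-1},\ldots)$ is
bounded. The \emph{return} and the \emph{value} are
\[
G_t=\sum_{i\ge0}\gamma^ir_{t+i},\qquad V_t=\E[G_t\mid Z_s,\ s\le t].
\]
We write $G=G_0$ and $V=V_0$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.
For a trained network this norm is taken with the weights held fixed, so it
measures the error on a new history. The Bellman operator
$\Phi H=r_0+\gamma\E[H_1\mid Z_s,\ s\le0]$ is a $\gamma$-contraction on causal
functionals with fixed point $V$. Hence
\begin{equation}\label{bell}
(1-\gamma)\|H-V\|_\mu\le\|H-\Phi H\|_\mu\le(1+\gamma)\|H-V\|_\mu .
\end{equation}

We use the random ESN of Gonon et al.\ \cite{GGO}, which is Procedure 1 of
\cite{Hart}. Its parameters are a memory length $m$ (there $T_0+1$), a width $N$
and a radius $R$. We need only the resulting states, indexed so that $X_t$ has
seen $Z_t$.

\begin{definition}[Random ESN]\label{def:esn}
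Let $M=\sqrt m\,\sup\|Z_0\|$. Draw $a_1,\ldots,a_N$ uniformly from the ball of
radius $R$ in $\RR^{dm}$, and $\zeta_1,\ldots,\zeta_N$ uniformly from
$[-\max(MR,1),\max(MR,1)]$, independently of each other and of $Z$. With
$u_t=(Z_t,\ldots,Z_{t-m+1})$, the state $X_t$ consists of the $n=2(dm+N)$ numbers
\[
\sigma(\pm u_t),\qquad \sigma\big(\pm(\ip{a_i}{u_t}+\zeta_i)\big),\quad
1\le i\le N .
\]
We write $H^\lambda$ for the functional $W^\top X_0$, where $W$ minimises
\eqref{lsq}. For $\lambda=0$ we take the minimiser of least norm.
\end{definition}

The main theorem needs a weak dependence condition, of a kind already used in
reservoir computing \cite{GGOrisk}.

\begin{definition}[Rapidly forgetting process]
The process is \emph{rapidly forgetting} if it can be realised as
$(Z_t,r_t)=F(\xi_t,\xi_{t-1},\ldots)$, with $\xi$ i.i.d., in such a way that
\[
\theta(b):=\E\big\|(Z_0,r_0)-\E[(Z_0,r_0)\mid\xi_0,\ldots,\xi_{-b}]\big\|
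=O(b^{-A})\quad\text{for every }A .
\]
\end{definition}

A function $F$ of finitely many independent variables has a Hoeffding
decomposition $F=\sum_SF_S$, in which $F_S$ depends only on the variables in $S$
and has mean zero in each of them. The largest $|S|$ that occurs is the
\emph{order} of $F$. The noise operator $\cN_\rho$ keeps each variable with
probability $\rho$, resamples it otherwise, and averages. It satisfies
$\cN_\rho F=\sum_S\rho^{|S|}F_S$.

We write $\preceq$ for the positive semidefinite order on matrices, operators
and kernels. For $P,Q\succeq0$, Schur's product theorem gives
\begin{equation}\label{schur}
\lambda_{\min}(P)\operatorname{diag}Q\preceq P\circ Q\preceq
\|P\|\operatorname{diag}Q ,
\end{equation}
where $\circ$ is the entrywise product. We also use the following known
inequalities.

\begin{theorem}\label{tools}
\begin{enumerate}
\item[(i)] \emph{(Bernstein \cite{Minsker})} Let $Y_i$ be independent, centred,
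self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le a$ and
$\sum\E Y_i^2\preceq S$, where $\|S\|\le a$. Then
$\PP(\|\sum Y_i\|\ge\frac12)\le C(1+\operatorname{tr}S/a)e^{-c/a}$ for absolute
constants $C,c>0$.
\item[(ii)] \emph{(Hoffmann-J\o rgensen \cite[Theorem 6.20]{LT})} Let $Y_i$ be
independent vectors in a separable Banach space with $\|Y_i\|\le a$. Then
$(\E\|\sum Y_i\|^s)^{1/s}\le C_s(\E\|\sum Y_i\|+a)$ for $s\ge1$.
\item[(iii)] \emph{(Decoupling \cite[Theorem 3.1.1]{dlPG})} Let
$F=\sum_{|S|=j}F_S(\xi)$ be Banach space valued, and let $\xi^1,\ldots,\xi^j$ be
independent copies of $\xi$. Put
$\tilde F=\sum F_{\{i_1,\ldots,i_j\}}(\xi^1_{i_1},\ldots,\xi^j_{i_j})$, summed
over tuples of distinct indices. For $s\ge1$ the $L^s$ norms of $\|F\|$ and
$\|\tilde F\|$ agree up to factors depending only on $j$.
\end{enumerate}
\end{theorem}

\section{Novel results for ESNs}\label{sec:new}

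\subsection{Overfitting is necessary}

We begin with the obstruction. Its hypothesis $G\ne V$ says that the return
cannot be predicted exactly from the past.

\begin{theorem}\label{thm:nec}
Suppose that $\|G-V\|_\mu>0$. There is $c>0$, depending only on the process and
$\gamma$, with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, for all large $\ell$, every choice of vectors
$X_0,\ldots,X_\ell$ in any dimension, every $\lambda\ge0$ and every minimiser
$W$ of \eqref{lsq} satisfy
\[
\frac1\ell\sum_{t=0}^{\ell}\min\big(1,|W^\top X_t-V_t|\big)\ge c .
\]
\item[(b)] For every fixed ESN,
$\liminf_{\ell\to\infty}\inf_\lambda\|H^\lambda-V\|_\mu\ge c$ almost surely.
\item[(c)] If $Z$ is $\beta$-mixing and the ESN varies with $\ell$ so that
$nm/\ell\to0$, then $\inf_\lambda\|H^\lambda-V\|_\mu\ge c/2$ with probability
tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
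(a) Put $\delta_t=W^\top(X_t-\gamma X_{t+1})$. Differentiating \eqref{lsq} along
the ray through $W$ gives
\[
\frac1\ell\sum_{t<\ell}\delta_t(\delta_t-r_t)=-\lambda\|W\|^2\le0 .
\]
The true value behaves differently. We have
$\delta^*_t:=V_t-\gamma V_{t+1}=r_t-\gamma\varepsilon_{t+1}$, where
$\varepsilon_{t+1}=V_{t+1}-\E[V_{t+1}\mid Z_s,\ s\le t]$. Therefore
$\E[\delta_t^*(\delta_t^*-r_t)]=\gamma^2\E\varepsilon_1^2=:c_0$. If $c_0=0$ then
$V_t=r_t+\gamma V_{t+1}$ for all $t$, which forces $V=G$. So $c_0>0$.

The function $\delta\mapsto\delta(\delta-r_t)$ is convex and at least
$-r_t^2/4$, and $r_t,\delta_t^*$ are bounded. Hence, for a constant $C$,
\[
\delta_t(\delta_t-r_t)\ge\delta^*_t(\delta^*_t-r_t)
-C\min(1,|\delta_t-\delta_t^*|).
\]
The average of the first term on the right does not involve the network, and by
the ergodic theorem it eventually exceeds $c_0/2$. From then on
\[
\frac{c_0}2\le\frac C\ell\sum_{t<\ell}\min(1,|\delta_t-\delta_t^*|)
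\le\frac{2C}\ell\sum_{t\le\ell}\min(1,|W^\top X_t-V_t|).
\]

(b) The coordinates of $X_0$ together with $V$ span a finite dimensional space.
By the ergodic theorem, the empirical and true $L^2$ norms on this space agree
uniformly up to a factor $1+o(1)$. Now apply (a).

(c) Choose $m'\ge m$ with $m'\to\infty$ and $nm'/\ell\to0$. Let
$V'=\E[V\mid Z_0,\ldots,Z_{1-m'}]$, so that $\E|V-V'|\to0$. Given the weights,
the functions $\min(1,|W^\top X_0-V'|)$, $W\in\RR^n$, depend on $m'$ consecutive
inputs and form a VC-subgraph class of dimension $O(n)$. Along each residue
class modulo $2m'$, Berbee's coupling \cite{Berbee} replaces these windows by
independent copies, altering an expected fraction at most $\beta(m')$ of them.
The uniform law of large numbers for VC classes \cite{vdVW} then bounds the
expected supremum over $W$ of the difference between empirical and true means by
$O(\beta(m')+\sqrt{nm'/\ell})=o(1)$. Apply (a) again.
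\end{proof}

The constant in (b) is the same for all networks. By \eqref{bell}, no argument
that first fixes the network and then lets $\ell\to\infty$ can establish
\cite[Theorem 3.6]{Hart} when $G\neq V$.

\subsection{Overfitting removes the bias}

Let $\Delta_p$ be the infimum of $\|V-g\|_\mu^2$ over polynomials $g$ of degree
at most $p$ in finitely many of $Z_0,Z_{-1},\ldots$. Since the inputs are
bounded, martingale convergence and the Stone--Weierstrass theorem give
$\Delta_p\to0$.

\begin{theorem}\label{thm:main}
Suppose that the process is rapidly forgetting. There are constants $q_0$ and
$C$, depending only on the process and $\gamma$, such that the following holds
for each integer $q\ge q_0$. Let $m\to\infty$ with
\[
m^q\le\ell\le m^{q+1},\qquad N\ge\ell^5,\qquad R=m^{-3/5}.
\]
Then for every $\epsilon>0$,
\[
\limsup_{m\to\infty}\
\PP\Big(\sup_{0\le\lambda\le1}\|H^\lambda-V\|_\mu^2>\epsilon\Big)
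\le\frac C\epsilon\Big(\frac1q+\Delta_{q-6}\Big).
\]
\end{theorem}

Choosing first $q$ and then $m$ large, and using \eqref{bell}, we obtain the
conclusion of \cite[Theorem 3.6]{Hart} with $\lambda^*=1$.

\begin{corollary}
For a rapidly forgetting process and any $\epsilon,\delta>0$ there are
$N,m,R,\ell$ such that, with probability at least $1-\delta$ over the weights
and the trajectory, $\|H^\lambda-\Phi H^\lambda\|_\mu^2<\epsilon$ for all
$\lambda\in(0,1)$.
\end{corollary}

The proof compares two numbers. The first, $\tau_-$, is a lower bound for the
kernel matrix of the whole trajectory (Lemma \ref{lem:lower}). The second,
$\tau_+$, bounds the sum of squares, over a long block of time, of a unit norm
function that is small in mean square (Lemma \ref{lem:upper}). Cross-validation
will show that the network predicts the return as well as any fixed polynomial
of degree $q-6$, up to a factor $(\tau_+/\tau_-)^2$. Both numbers are
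essentially tails of a power series for the ReLU kernel, cut at different
degrees near $q$. The series decays only polynomially, so their ratio is
$1+O(1/q)$.

\subsubsection{Conventions}

We fix a large $q$ and let $m\to\infty$. Implied constants may depend on $q$. An
event holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $O(m^{-A})$ for every $A$, uniformly in any indices. We may
intersect polynomially many such events. We write $Y\prec a$ if
$|Y|\le m^\epsilon a$ w.o.p.\ for every $\epsilon>0$, and call $Y$
\emph{negligible} if $Y\prec m^{-A}$ for every $A$. When $|Y|\le m^{O(1)}$ and
$a$ is a power of $m$, the relation $Y\prec a$ is equivalent to
$\|Y\|_{L^s}\le m^{o(1)}a$ for every $s$. It is then preserved by conditional
expectations.

Let $\varsigma^2=\E\|Z_0-\E Z_0\|^2$ and rescale the windows as
\[
x_t=\frac{u_t-\E u_t}{\varsigma\sqrt m}.
\]
Let $\cX$ be the image under this rescaling of all windows whose entries have
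norm at most $\sup\|Z_0\|$. Points of $\cX$ have coordinates $O(m^{-1/2})$ and
norm $O(1)$. The autocorrelations $\Gamma_i=\E\ip{x_0}{x_i}$ do not depend on
$m$. They are summable, because $|\Gamma_i|=O(\theta(|i|-1))$. Also
$|\Gamma_i|<1$ for $i\ne0$, since equality would persist at all multiples of
$i$. Thus
\[
\eta_j:=\sum_{i\ne0}|\Gamma_i|^j
\]
tends to zero exponentially in $j$.

Choose $b=b(m)\to\infty$ with $b=m^{o(1)}$ and $\theta(b)$ negligible. Until the
last step of the proof we replace $(Z_t,r_t)$ by its conditional expectation
given $\xi_t,\ldots,\xi_{t-b}$, while $V,G,\mu,\varsigma,\Gamma_i$ keep their
meaning. This moves each data point negligibly. It therefore has a negligible
effect on any $m^{O(1)}$-Lipschitz function of $m^{O(1)}$ data points, and on
its mean. Windows at least $2m$ apart are now independent, and McDiarmid's
inequality gives
\begin{equation}\label{conc}
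\ip{x_s}{x_t}-\Gamma_{s-t}1_{|s-t|\le b}\prec m^{-1/2},\qquad
\ip{x}{x_t}\prec m^{-1/2}\ \text{ for each fixed }x\in\cX .
\end{equation}

\subsubsection{The kernel of a wide network}

For large $m$ we have $MR\le1$, so the biases are uniform on $[-1,1]$. For
$|s|,|t|\le1$, direct integration gives
\[
\E_\zeta\big[\sigma(s+\zeta)\sigma(t+\zeta)+\sigma(-s-\zeta)\sigma(-t-\zeta)\big]
=\tfrac13+st+\tfrac1{12}|s-t|^3 ,
\]
as in the spline kernels of \cite{Bach}. Averaging over $a_i$, each pair of
random neurons has mean kernel $\omega k$, where $\omega\asymp m^{-9/5}$ and
\begin{equation}\label{kernel}
k(x,y)=\kappa_0+\kappa_1\ip{x+\bar x}{y+\bar x}+\|x-y\|^3,\qquad
\kappa_0\asymp R^{-3},\quad\kappa_1\asymp R^{-1}.
\end{equation}
Here $\bar x=\E u_0/(\varsigma\sqrt m)$ has bounded norm. Let $\phi$ be the
canonical feature map of $k$ on $\cX$, and $\|\cdot\|_k$ the norm of its
reproducing kernel Hilbert space.

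Subtracting the first order Taylor polynomial at $0$, in each variable in turn,
takes $k$ to
\[
k^\circ(x,y)=\|x-y\|^3-\|x\|^3-\|y\|^3+3(\|x\|+\|y\|)\ip xy .
\]
Apply the same operation to the identity
$z^3=c\int_0^\infty(e^{-wz^2}-1+wz^2)w^{-5/2}dw$, where $z=\|x-y\|$ and
$c=3/(4\sqrt\pi)$. Expanding $e^{2w\ip xy}$, we find
\[
k^\circ=\sum_{j\ge0}k_j,\qquad
k_j(x,y)=\ip xy^j\ip{\psi_j(\|x\|^2)}{\psi_j(\|y\|^2)},
\]
where $\psi_j(\nu)\in L^2(0,\infty)$ is the function
$w\mapsto(c(2w)^jw^{-5/2}/j!)^{1/2}(e^{-w\nu}-1_{j\le1})$. Each $\psi_j$ is
smooth and non-zero for $\nu>0$. For $j\ge2$,
\begin{equation}\label{kj}
k_j(x,y)=c_j\,(\|x\|^2+\|y\|^2)^{3/2}
\Big(\frac{2\ip xy}{\|x\|^2+\|y\|^2}\Big)^j ,
\end{equation}
where $c_j\asymp j^{-5/2}$ is the coefficient of $z^j$ in $(1-z)^{3/2}$. Put
$k_{>p}=\sum_{j>p}k_j$ and $\tau_p=2^{3/2}\sum_{j>p}c_j\asymp p^{-3/2}$, and
define
\begin{equation}\label{ratio}
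\tau_-=(1-\eta_{q+12})\tau_{q+11},\qquad\tau_+=(1+\eta_{q-5})\tau_{q-6}.
\end{equation}
Then $\tau_+/\tau_-\le1+C/q$ for large $q$, with $C$ independent of $q$.

\begin{lemma}\label{lem:compare}
With $k^{\rm aff}(x,y)=m^{9/5}+m^{3/5}\ip xy$, we have on $\cX$
\[
(1-o(1))k^\circ\preceq k\preceq(1+o(1))k^\circ+O(1)k^{\rm aff}.
\]
\end{lemma}

\begin{proof}
Let $k'$ be the kernel \eqref{kernel} with $R$ replaced by a small constant
multiple of $m^{-1/2}$. It is $C^2$ and positive semidefinite on an open ball
containing $\cX$. Its feature map satisfies $\|\phi'(0)\|^2=O(m^{3/2})$ and
$\|D\phi'(0)\|^2=O(m^{1/2})$. The map
$x\mapsto\phi'(x)-\phi'(0)-D\phi'(0)x$ has kernel $k^\circ$. So for
$0<\epsilon<1$, each of $k'$ and $k^\circ$ is dominated by $1+\epsilon$ times
the other plus $O(\epsilon^{-1})(m^{3/2}+m^{1/2}\ip xy)$. For
$\epsilon=m^{-1/20}$ this last kernel is dominated by $o(1)k^{\rm aff}$.
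Finally, $k-k'$ lies between two positive constant multiples of $k^{\rm aff}$.
\end{proof}

\subsubsection{A lower bound along the whole trajectory}

\begin{lemma}\label{lem:cov}
Let $v$ map $\cX$ to a separable Hilbert space, with $\|v\|^2\le\kappa$. Put
$v_t=v(x_t)$ and $\Sigma=\E v_0v_0^*$, and let $I\subset\{0,\ldots,\ell\}$. If
the elements of $I$ are at least $2m$ apart, then w.o.p.
\[
\pm\Big(\sum_{t\in I}v_tv_t^*-|I|\Sigma\Big)\preceq
\tfrac12\big(|I|\Sigma+\kappa\log^2m\big).
\]
For arbitrary $I$ we have $\|\sum_{t\in I}v_tv_t^*\|\prec|I|\|\Sigma\|+m\kappa$.
\end{lemma}

\begin{proof}
Let $Q=(|I|\Sigma+\kappa\log^2m)^{-1/2}$. Apply Theorem \ref{tools}(i) to
$Q(v_tv_t^*-\Sigma)Q$, with $a=\log^{-2}m$ and $S=a|I|Q\Sigma Q$, noting that
$\operatorname{tr}S\le a^2|I|$. For arbitrary $I$, split into residue classes
modulo $2m$.
\end{proof}

For the last assertion it is enough that $\|v_t\|^2\prec\kappa$. Indeed, setting
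$v$ to zero where $\|v\|^2>m^\epsilon\kappa$ only decreases $\Sigma$.

\begin{lemma}\label{lem:lower}
W.o.p.\ the matrix $K=[k(x_s,x_t)]_{0\le s,t\le\ell}$ has least eigenvalue at
least $\tau_--o(1)$.
\end{lemma}

\begin{proof}
Let $j=q+12$. The kernel $k_{>j-1}$ is the product of $\ip xy^j$ and a positive
semidefinite kernel whose diagonal entries on the sample are
$\tau_{j-1}+o(1)$. By Lemma \ref{lem:compare} and \eqref{schur}, it suffices to
show that $[\ip{x_s}{x_t}^j]$ has least eigenvalue at least $1-\eta_j-o(1)$.

Let $\Pi$ project onto the eigenspaces of
$\E[x_0^{\otimes j}(x_0^{\otimes j})^*]$ with eigenvalue above $m^{-q-7}$. By
\eqref{conc}, uniformly in $x\in\cX$,
\[
\|\Pi x^{\otimes j}\|^2\le m^{q+7}\,\E\ip x{x_0}^{2j}\le m^{-5+o(1)} .
\]
Put $v_t=(1-\Pi)x_t^{\otimes j}$. Then
$[\ip{x_s}{x_t}^j]\succeq[\ip{v_s}{v_t}]$, the entries of these matrices differ
by at most $m^{-5+o(1)}$, and $\|\E v_0v_0^*\|\le m^{-6}/\ell$. By \eqref{conc}
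and Gershgorin's theorem, the band $|s-t|\le b$ of $[\ip{v_s}{v_t}]$ is w.o.p.\
within $\eta_j+o(1)$ of the identity. Let $E$ be the rest of the matrix. Its
entries are $\prec m^{-5}$, and we must show that $\|E\|=o(1)$.

We use Lemma \ref{lem:cov} three times. First, it gives
$\|\sum_tv_tv_t^*\|\prec m$. Second, condition on $x_s$ and apply it to the
scalars $\ip{v_s}{v_t}$ with $|t-s|\ge2m$. Adding the at most $4m$ remaining
entries, we obtain
\[
\sum_tE_{st}^2\prec m^{-6}+m\cdot m^{-10}\prec m^{-6}.
\]
Third, let $I,I'$ be intervals at distance at least $2m$. Condition on the
windows in $I'$, and apply the lemma to the rows
$(\ip{v_s}{v_t})_{t\in I'}$, $s\in I$. Their second moment matrix has norm at
most $\|\sum_{t\in I'}v_tv_t^*\|m^{-6}/\ell$. Hence
\[
\|E_{I\times I'}\|^2\prec m^{-5}+m\cdot m^{-6}\prec m^{-5}.
\]
The same bound holds for adjacent intervals, because the $2m$ nearest rows have
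total squared norm $\prec m^{-5}$.

Repeated bisection of $\{0,\ldots,\ell\}$ writes $E$ as a sum of $O(\log\ell)$
block diagonal matrices. Each block consists of some $E_{I\times I'}$, with
$I,I'$ adjacent, and its transpose. Therefore $\|E\|\prec m^{-5/2}$.
\end{proof}

\subsubsection{An upper bound on a block}

We make no non-degeneracy assumption on the inputs, so a polynomial that is
small in mean square might be large on a rare event. The next lemma controls
this. Its proof is the usual iteration of Theorem \ref{tools}(ii) for
U-statistics; compare \cite{GLZ}.

\begin{lemma}\label{lem:hj}
Let $F$ be a bounded function of order at most $j$ of finitely many independent
variables, with values in a finite dimensional seminormed space. Suppose that
changing one variable changes $F$ by at most $a$. Then
$(\E\|F\|^s)^{1/s}\le C_{s,j}(\E\|F\|+a)$ for $s\ge1$.
\end{lemma}

\begin{proof}
Pass to the quotient to obtain a norm. By inverting a Vandermonde matrix, each
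homogeneous part of $F$ is a fixed linear combination of $j+1$ functions
$\cN_\rho F$. Noise operators increase neither $\E\|F\|$ nor $a$. So we may
assume $F=\sum_{|S|=j}F_S$ with $j\ge1$, and by Theorem \ref{tools}(iii) it
suffices to treat $\tilde F$.

Give each index $i$ an independent uniform colour $\chi(i)\in\{1,\ldots,j\}$,
and let $\E_e$ integrate out the copy $\xi^e$. Then
\[
\tilde F=j^j\prod_{e=1}^j(1-\E_e)\;\E_\chi F\big((\xi_i^{\chi(i)})_i\big),
\]
since the product fixes a term $F_S$ if $S$ receives every colour and kills it
otherwise. So changing one variable changes $\tilde F$ by at most $(2j)^ja$.
Given the other copies, $\tilde F$ is a sum of independent centred terms in the
$\xi^1_i$, each of norm at most $(2j)^ja$. Theorem \ref{tools}(ii) gives
$\E_1\|\tilde F\|^s\le C((\E_1\|\tilde F\|)^s+a^s)$. Repeat this for $\xi^2$
with the norm $\E_1\|\cdot\|$, and so on through all $j$ copies.
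\end{proof}

For an interval $B$ of times, write $\|\cdot\|_B$ for the Euclidean norm over
$t\in B$.

\begin{lemma}\label{lem:upper}
Let $B$ be an interval of $m^2$ times, and let
\[
\cK=\{h:\ \|h\|_k\le1,\ \E h(x_0)^2\le m^{3-q}\}.
\]
Then w.o.p.\ $\sup_{h\in\cK}\|h(x_t)\|_B^2\le\tau_++o(1)$.
\end{lemma}

\begin{proof}
Put $p=q-6$, which we may assume is at least $16$, and $J=2q$. By Lemma
\ref{lem:compare}, each $h\in\cK$ has a representation
\[
h(x)=h'+\ip{h''}x+\sum_{j\ge0}\ip{h_j}{x^{\otimes j}\otimes\psi_j(\|x\|^2)},
\]
with $|h'|=O(m^{9/10})$, $\|h''\|=O(m^{3/10})$ and $\sum\|h_j\|^2\le1+o(1)$. Let
$h_{>p}$ be the part of the sum with $j>p$. By \eqref{conc}, \eqref{kj} and
Gershgorin's theorem, $[k_{>p}(x_s,x_t)]_{s,t\in B}$ has norm at most
$\tau_++o(1)$ w.o.p. So $h_{>p}$ obeys the required bound, and it suffices to
prove that
\begin{equation}\label{goal}
\sup_{h\in\cK}\|h(x_t)-h_{>p}(x_t)\|_B=o(1)\quad\text{w.o.p.}
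\end{equation}

For vectors $(w_t)_{t\in B}$, let $\|w_t\|_\op$ be the operator norm of the
matrix with these rows. By \eqref{schur},
\begin{equation}\label{tensor}
\|w_t\otimes w'_t\|_\op\le\|w_t\|_\op\max_t\|w'_t\| .
\end{equation}
Gershgorin's theorem also gives $\|x_t^{\otimes j}\|_\op=O(1)$ w.o.p.\ for each
$j\ge5$.

\emph{Step 1: reduction to a polynomial.} Drop $h_{>J}$, and replace each
remaining $\psi_j$ by its Taylor polynomial of degree $J$ at $1$. This gives
\[
P(x)=h'+\ip{h''}x+\sum_{0\le i,j\le J}\ip{h_{ji}}{x^{\otimes j}}(\|x\|^2-1)^i,
\qquad\|h_{ji}\|=O(1).
\]
Uniformly in $h$, the Taylor remainders at $x_t$ are bounded and are
$\prec m^{-(J+1)/2}$. The second moment operator of the features of $k_{>J}$ has
Hilbert--Schmidt norm $(\E k_{>J}(x_0,x_{2m})^2)^{1/2}\le m^{-(J+1)/2+o(1)}$.
Thus $\E h_{>J}(x_0)^2\le m^{-q}$, and so
\begin{equation}\label{Psmall}
\E P(x_t)^2=O(m^{3-q}).
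\end{equation}

Group the variables $\xi_t$ into \emph{cells} of $b^3$ consecutive times, and
take Hoeffding decompositions and noise operators with respect to cells. An
input involves at most two cells, so $P(x_t)$ has order at most $6J$. Choose
$\rho_0,\ldots,\rho_{6J}\in(0,1]$ and weights $\pi_e$, depending only on $q$,
with
\begin{equation}\label{vander}
\sum_e\pi_e\rho_e^i=1_{i>p}\qquad(0\le i\le6J).
\end{equation}
Then $\cA=\sum_e\pi_e\cN_{\rho_e}$ extracts the components of $P(x_t)$ of order
greater than $p$.

\emph{Step 2: the components of order at most $p$ are small.} The variable
$F_t=(1-\cA)P(x_t)$ is a combination of conditional expectations of $P(x_t)$
given sets $S$ of at most $p$ cells. There are $O(m^p)$ relevant sets. Consider
a monomial of degree at most $3J$ in the inputs. Its factors that are not linked
to $S$ by a chain of overlapping dependence ranges contribute only a constant to
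the conditional expectation. The other factors lie within distance $O(b)$ of
$S$, and there are $m^{o(1)}$ ways to choose them. So as $h$ varies, $F_t$ stays
in a space of random variables of dimension at most $m^{p+o(1)}$.

For any such space, the mean square of the pointwise supremum over its $L^2$
unit ball equals its dimension. Since $1-\cA$ acts as an orthogonal projection,
\eqref{Psmall} yields
\[
\E\sup_{h\in\cK}\|F_t\|_B^2\le m^2\,m^{p+o(1)}\,m^{3-q}=m^{-1+o(1)} .
\]

Changing one input $Z_s$ changes the rows $x_t$ by vectors of norm $O(m^{-1/2})$
with disjoint supports. It changes $m$ of the numbers $\|x_t\|^2$, each by
$O(1/m)$. Both changes are $O(m^{-1/2})$ in $\|\cdot\|_\op$. A cell influences
$m^{o(1)}$ inputs. By telescoping and \eqref{tensor}, changing a cell therefore
changes $P(x_t)$ by at most $m^{3/10-1/2+o(1)}$ in $\|\cdot\|_B$, uniformly in
$h$. The same follows for $F_t$.

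Regard $(F_t)_{t\in B}$ as a random linear function of the coefficients of $P$,
with the seminorm $\sup_{h\in\cK}\|\cdot\|_B$. Lemma \ref{lem:hj} gives
\[
\sup_{h\in\cK}\|(1-\cA)P(x_t)\|_B\prec m^{-1/5}.
\]

\emph{Step 3: the other components come from degrees above $p$.} The operator
$\cA$ kills the affine terms of $P$ and those with $j+2i\le p/2$. Every other
term with $i\ge1$ has $i\ge3$ or $j\ge5$. In both cases
\[
\|x_t^{\otimes j}(\|x_t\|^2-1)^i\|_\op\prec m^{-1/2},
\]
by the Hilbert--Schmidt bound in the first case and by \eqref{tensor} in the
second. This estimate survives the application of $\cA$.

For the terms with $i=0$ and $j>p/2$ we claim that, w.o.p.,
\begin{equation}\label{eigen}
\|\cN_\rho x_t^{\otimes j}-\rho^jx_t^{\otimes j}\|_\op=o(1).
\end{equation}
Let $x',x''$ be obtained from two conditionally independent resamplings of
$\xi$ with parameter $\rho$. The Gram matrix of the vectors in \eqref{eigen} has
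entries
\[
\E\big[\ip{x'_s}{x''_t}^j-\rho^j\ip{x'_s}{x_t}^j-\rho^j\ip{x_s}{x''_t}^j
+\rho^{2j}\ip{x_s}{x_t}^j\,\big|\,\xi\big].
\]
By McDiarmid's inequality, each of the four inner products differs from its mean
by $\prec m^{-1/2}$. If $|s-t|>b$ the means vanish, and the entry is
$\prec m^{-j/2}$. If $|s-t|\le b$, then all but a fraction $O(b^{-2})$ of the
pairs of inputs in each inner product depend on a single common cell. The means
are then $\rho^2\Gamma_{s-t}$, $\rho\Gamma_{s-t}$, $\rho\Gamma_{s-t}$ and
$\Gamma_{s-t}$, up to $O(b^{-2})$. The leading terms cancel, and the entry is
$O(b^{-2})$ w.o.p. Every absolute row sum is therefore $o(1)$, which proves
\eqref{eigen}.

By \eqref{vander} and \eqref{eigen}, $\cA P(x_t)$ is within $o(1)$ in
$\|\cdot\|_B$ of the sum of the terms of $P(x_t)$ with $j>p$. That sum equals
$h_{>p}(x_t)-h_{>J}(x_t)$ up to Taylor remainders. Together with Steps 1 and 2,
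this proves \eqref{goal}.
\end{proof}

\subsubsection{Cross-validation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define truncated returns $y_t=\sum_{0\le i<\min(m,\ell-t)}\gamma^ir_{t+i}$ for
$0\le t\le\ell$, so that $y_\ell=0$. Let $f$ be the function of least
$\|\cdot\|_k$ norm with
\begin{equation}\label{interp}
f(x_t)-\gamma f(x_{t+1})=y_t-\gamma y_{t+1}\qquad(0\le t<\ell).
\end{equation}
The right hand side is $r_t+O(\gamma^m)$. Solving backwards from $t=\ell$, we
see that \eqref{interp} is equivalent to
\begin{equation}\label{interp2}
\ip f{\tilde\phi_t}=y_t\quad(0\le t<\ell),\qquad
\tilde\phi_t:=\phi(x_t)-\gamma^{\ell-t}\phi(x_\ell).
\end{equation}

Cut $\{0,\ldots,\ell-m\}$ into blocks $B$ of $m^2$ times, ignoring any
remainder. Let $\Omega$ be the event that the conclusion of Lemma
\ref{lem:lower} holds, that of Lemma \ref{lem:upper} holds for every block,
$\max_t|\|x_t\|^2-1|\le m^{-1/3}$, and for every block $B$ and every $h$,
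\begin{equation}\label{iso}
\E h(x_0)^2\le\frac{O(m)}\ell\Big(\sum_{t\le\ell-m,\ t\notin B}h(x_t)^2
+m^{9/5}\log^2m\,\|h\|_k^2\Big).
\end{equation}
Here the expectation is taken with $h$ fixed. Inequality \eqref{iso} is Lemma
\ref{lem:cov} for $v=\phi$, applied to the multiples of $2m$ in the range of
summation. So $\Omega$ holds w.o.p.

On $\Omega$, the Gram matrix of the $\tilde\phi_t$ also has least eigenvalue at
least $\tau_--o(1)$. This is because $\sum_t\alpha_t\tilde\phi_t$ is a
combination of $\phi(x_0),\ldots,\phi(x_\ell)$ whose first $\ell$ coefficients
are the $\alpha_t$. Thus $f=\sum_t\alpha_t\tilde\phi_t$ exists, and
\begin{equation}\label{alpha}
(\tau_--o(1))\|\alpha\|^2\le\|f\|_k^2 .
\end{equation}

\emph{Step 1: the cost of interpolation.} Fix a polynomial $g$ of degree at most
$p=q-6$ in finitely many inputs. For large $m$ it has the form
$g(x)=\sum_{j\le p}\ip{g_j}{x^{\otimes j}}$, with $\|g_j\|=O(m^{j/2})$ and each
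term bounded on $\cX$. Put
\[
\hat g(x)=\sum_{j\le p}\ip{g_j}{x^{\otimes j}}
\frac{\ip{\psi_j(\|x\|^2)}{\psi_j(1)}}{\|\psi_j(1)\|^2}.
\]
By Lemma \ref{lem:compare}, $\|\hat g\|_k^2=O(m^p)=o(\ell)$. On $\Omega$ we have
$\hat g(x_t)=g(x_t)+o(1)$ for all $t$. Add to $\hat g$ the least norm function
taking the values $y_t-\hat g(x_t)$ at $x_0,\ldots,x_\ell$. The sum satisfies
\eqref{interp}, so
\[
\|f\|_k\le o(\sqrt\ell)+(\tau_--o(1))^{-1/2}
\Big(\sum_{t\le\ell}(y_t-g(x_t))^2\Big)^{1/2}.
\]
The summands are bounded, and for $t\le\ell-m$ their mean is
$\|G-g\|_\mu^2+o(1)$. With \eqref{alpha} this gives
\begin{equation}\label{alpha2}
\frac1\ell\,\E\big[1_\Omega\|\alpha\|^2\big]
\le\frac{\|G-g\|_\mu^2}{\tau_-^2}+o(1).
\end{equation}

\emph{Step 2: leaving out a block.} Let $f_B$ be the least norm solution of the
equations \eqref{interp2} with $t\notin B$. If their Gram matrix has an
eigenvalue below $\tau_-/2$, put $f_B=0$ instead. Thus
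$\|f_B\|_k=O(\sqrt\ell)$ always.

On $\Omega$, the function $h=f-f_B$ is orthogonal to $f_B$ and to every
$\tilde\phi_t$ with $t\notin B$. For $t\le\ell-m$ the difference
$\tilde\phi_t-\phi(x_t)$ is exponentially small in $m$. So \eqref{iso} gives
\begin{equation}\label{hsmall}
\E h(x_0)^2\le m^{3-q}\|h\|_k^2 ,
\end{equation}
and Lemma \ref{lem:upper} applies to $h/\|h\|_k$. The errors
$e_t=\ip h{\tilde\phi_t}=y_t-\ip{f_B}{\tilde\phi_t}$ therefore satisfy
$\|e\|_B^2\le(\tau_++o(1))\|h\|_k^2$. On the other hand,
\[
\|h\|_k^2=\ip hf=\sum_{t\in B}\alpha_te_t\le\|\alpha\|_B\|e\|_B .
\]
Combining the two inequalities,
\begin{equation}\label{cv}
\|e\|_B^2\le(\tau_+^2+o(1))\|\alpha\|_B^2,\qquad
\|h\|_k^2\le(\tau_++o(1))\|\alpha\|_B^2 .
\end{equation}

\emph{Step 3: the error on a new history.} The pair $(x_t,y_t)$ depends only on
the $\xi_s$ with $|s-t|\le2m$. So it is independent of $f_B$ for all but $O(m)$
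of the $m^2$ times $t\in B$. For these times, $\E[1_\Omega e_t^2]$ differs
negligibly from $\E\|G-f_B\|_\mu^2$, because $f_B$ is polynomially bounded and
$\Omega$ holds w.o.p. There are $(1+o(1))\ell/m^2$ blocks. Summing \eqref{cv}
over them and using \eqref{alpha2},
\[
\operatorname*{average}_B\ \E\|G-f_B\|_\mu^2
\le(\tau_+/\tau_-)^2\|G-g\|_\mu^2+o(1).
\]
By \eqref{hsmall}, \eqref{cv} and \eqref{alpha2}, the average of
$\E[1_\Omega\|f-f_B\|_\mu^2]$ is $O(m^{5-q})$. So the displayed bound holds for
$\E[1_\Omega\|G-f\|_\mu^2]$ as well.

Now $G-V$ is orthogonal to every causal functional. Subtract $\|G-V\|_\mu^2$
from both sides, let $m\to\infty$, and take the infimum over $g$. By
\eqref{ratio},
\begin{equation}\label{final}
\limsup_{m\to\infty}\E\big[1_\Omega\|f-V\|_\mu^2\big]
\le\Big(\frac{\tau_+^2}{\tau_-^2}-1\Big)\|G-V\|_\mu^2
+\frac{\tau_+^2}{\tau_-^2}\Delta_{q-6}
\le C\Big(\frac1q+\Delta_{q-6}\Big),
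\end{equation}
with $C$ independent of $q$.

\emph{Step 4: the actual network.} Let $D$ be the $\ell\times(\ell+1)$ matrix
with $(Dy)_t=y_t-\gamma y_{t+1}$, so that $DD^\top\succeq(1-\gamma)^2$. Let
$\hat k$ be the inner product of reservoir states divided by $N\omega$. Write
$\hat K$ and $\hat{\mathbf k}(x)$ for its matrix and its vector of values on the
original, untruncated windows. With $\mathbf k(x)=(k(x,x_t))_t$ and $r$ the
vector of original rewards,
\begin{align*}
H^\lambda(x)&=\hat{\mathbf k}(x)^\top D^\top
\Big(D\hat KD^\top+\frac{\lambda\ell}{N\omega}\Big)^{-1}r,\\
f(x)&=\mathbf k(x)^\top D^\top(DKD^\top)^{-1}Dy .
\end{align*}
The neurons $\sigma(\pm u_t)$ contribute $O(m/(N\omega))$ to $\hat k$.
Hoeffding's inequality for the others gives $\hat k-k\prec m^{9/5}\ell^{-5/2}$ at
each pair of points. The truncation of the windows and the difference $r-Dy$ are
negligible. Uniformly in $\lambda\in[0,1]$, the two matrices being inverted thus
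differ by $\prec m^{9/5}\ell^{-3/2}$ in norm. On $\Omega$ the second has a
bounded inverse. Since $\|\mathbf k(x)\|=O(m^{9/5}\sqrt\ell)$ and
$\|r\|=O(\sqrt\ell)$, we conclude that
\[
\sup_{0\le\lambda\le1}\|H^\lambda-f\|_\mu\prec m^{18/5}\ell^{-1/2},
\]
which is a negative power of $m$. The theorem follows from \eqref{final} and
Markov's inequality.
\end{proof}

The two theorems describe the same network from two sides. On its training set
it outputs the returns $G_t$, apart from an end effect, and so it is far from
$V_t$, as Theorem \ref{thm:nec}(a) requires. On new histories it is close to
$V$.

\subsection{Partially observed Markov processes}\label{sec:pomdp}

Suppose that $(Z_t,r_t)$ is a bounded function of a stationary Markov chain on a
standard Borel space. Assume Doeblin's condition: for some $j$, some $c>0$ and
some probability measure $\nu$, the $j$-step transition law from every state
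dominates $c\nu$. This covers a finite partially observed Markov decision
process under a finite memory policy, provided the joint chain is irreducible
and aperiodic.

Such a process is $\beta$-mixing. It is also rapidly forgetting, by the standard
construction of coupling from the past. Mark each time independently with
probability $1/2$, and call a marked time a \emph{start} if the preceding $j$
times are unmarked. At a start, draw the next $j$ steps together, in such a way
that with probability $c$ the endpoint is drawn from $\nu$ without reference to
the current state. Draw all other steps one at a time. The present state is then
a function of the last $b$ random draws, except on an event of probability
exponentially small in $b$. So Theorem \ref{thm:main} applies to every such
process, and all of Theorem \ref{thm:nec} applies when $G\ne V$.

\section{Bee World}\label{sec:bee}

In the game Bee World of \cite{Hart}, the initial policy moves a bee on the
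circle $\RR/\mathbb Z$ by $y_{t+1}=y_t+a_t$, with $a_t$ independent and uniform
on $(-0.1,0.1)$. The bee observes only $Z_t=(r_t,a_t)$, where
$r_t=1+\cos(\vartheta_t)\sin(2\pi y_t)$. In the original game the phase
$\vartheta_t$ advances at a constant rate, so it is never forgotten. We perturb
its increments by independent uniform noise on an arbitrarily short interval.
The chain $(y_t,\vartheta_t,a_t)$ then satisfies Doeblin's condition.

Let $\gamma>0$, $s=\E\cos(2\pi a_0)$ and
$z=\E e^{i(\vartheta_1-\vartheta_0)}\ne0$. Summing a geometric series, the
conditional mean of $G$ given the whole chain up to time $1$ is
\[
r_0+\gamma r_1+\frac{\gamma^2}{1-\gamma}
+\gamma^2\sin\big(2\pi(y_1+a_1)\big)
\operatorname{Re}\frac{ze^{i\vartheta_1}}{1-\gamma sz}.
\]
This depends on the fresh action $a_1$, so $G\ne V$. The bee's own exploration
is thus enough to bias every fixed network. The networks of Theorem
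\ref{thm:main} nevertheless learn its value functional to any accuracy.

\section{Application to Stochastic Control}\label{sec:mm}

Under the initial policy of the market making problem in \cite{Hart}, the
inventory $y_t$, action $a_t$ and reward satisfy
\[
y_{t+1}=y_t+a_t+w_{t+1},\qquad a_t=-\eta y_t+w_t',\qquad
r_t=-\alpha a_{t-1}^2-\beta y_t^2 ,
\]
with $0<\eta<1$, $\alpha,\beta>0$ and $Z_t=(y_t,a_t)$. To keep the inputs
bounded, we take the independent noises $w_t,w_t'$ to be symmetrically truncated
Gaussians. The system is linear and stable, and so is rapidly forgetting.

For $\gamma>0$ the return is a strictly concave function of $w_1$ when the other
noises are held fixed. Hence $G\ne V$, and Theorem \ref{thm:nec}(b) gives an
error floor common to all fixed networks. On the other hand, $V$ is a quadratic
polynomial in $(y_0,a_0,a_{-1})$, so $\Delta_2=0$. The bound in Theorem
\ref{thm:main} reduces to $C/(\epsilon q)$. Here the value depends on only two
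observations. The long memory in the theorem serves to separate the training
histories, so that the noise in each return can be fitted without disturbing
predictions elsewhere.

\section{Conclusions and future work}\label{sec:end}

We have shown that the double sampling bias of the least squares problem
\eqref{lsq} depends on how the size of the network compares with the length of
the trajectory. No fixed network escapes it, for any regularisation. The same
loss and the same random construction are consistent when the network is wide
enough to interpolate and its memory is a small power of $\ell$.

Several questions remain. Theorem 3.6 of \cite{Hart} is stated for all
stationary ergodic inputs and square integrable rewards. We have proved its
conclusion only for rapidly forgetting processes with bounded rewards, and we do
not know whether it holds in general. Our results leave open the widths between
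$\ell/m$ and $\ell^5$. Theorem \ref{thm:main} is asymptotic and its bound decays
slowly, so it does not recommend interpolation over the established corrections
in practice. Finally, the proof uses the explicit kernel of Definition
\ref{def:esn}. It would be interesting to know whether dense reservoirs with
i.i.d.\ entries, whose memory fades gradually, can overfit in the same useful
way.

\end{document}
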